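\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fact}[thm]{Fact}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Sph}{\mathcal S^{d-1}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\title{Tight bounds for sampling from quartic perturbations\\ of the Bingham distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large a quartic term can be added to the Bingham distribution before sampling becomes hard. Let $p(x)\propto\exp\bigl(x^\top Ax-\frac12\sum_r(x^\top B_rx)^2\bigr)$ on the sphere $\Sph$, with $A$ arbitrary and $\sigma^2=\|\sum_rB_r^2\|$. Under Gap-ETH, approximate sampling requires time $2^{\Omega(\sigma)}$, even when the quartic term is a multiple of $\sum_ix_i^4$. We match this with an exact sampler whose expected runtime is $2^{O(\sigma)}$ times a polynomial, whereas rejection from the Bingham distribution gives $2^{O(\sigma^2)}$. The threshold for polynomial time is therefore $\sigma\asymp\log d$.

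As an application, efficient worst-case posterior sampling in rank-1 matrix inference requires the diagonal noise to have exactly twice the variance of the off-diagonal noise. If the two variances are equal, the complexity at constant signal-to-noise ratio is $2^{\Theta(\sqrt d)}$.
\end{abstract}

\section{Introduction}

Few families of non-log-concave distributions can be sampled efficiently for every value of their parameters. One of them is the Bingham family, with density proportional to $\exp(x^\top Ax)$ on the unit sphere $\Sph\subseteq\R^d$. Ge, Lee, Lu, and Risteski \cite{GLLR21} gave an exact sampler for it, with runtime polynomial in $d$ and the spectral range of $A$. They deduced that the posterior of a unit vector $x$, given a noisy observation of $xx^\top$, can be sampled at every temperature, even when the data do not come from the model.

That deduction rests on a cancellation. The log-likelihood has degree 4 in $x$, and for isotropic noise its quartic part is constant on the sphere. In this work we ask how much of the result survives when the cancellation is incomplete. We prove a lower bound, and we give an algorithm that attains it up to the constant in the exponent.

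Let $d\ge2$, let $A,B_1,\dots,B_m\in\R^{d\times d}$ be symmetric, and put $Q(x)=(x^\top B_rx)_{r=1}^m$. Let $\Phi:\R^m\to\R$ be concave with 1-Lipschitz gradient. We consider the density
\begin{equation}\label{e:p}
p(x)=\frac{e^{F(x)}}{Z},\qquad F(x)=x^\top Ax+\Phi(Q(x)),
\end{equation}
with respect to surface measure on $\Sph$. We measure the perturbation by a number $\sigma\ge1$ with
\begin{equation}\label{e:sigma}
\Bigl\|\sum_{r=1}^mB_r^2\Bigr\|\le\sigma^2 .
\end{equation}
Here $\|\cdot\|$ is the operator norm for matrices and the Euclidean norm for vectors. For $\Phi(y)=-\frac12\|y-y_0\|^2$, the density \eqref{e:p} is the posterior under a Bingham prior after observing $y_0=Q(x)+\mathcal N(0,I_m)$, and $4\sigma^2$ bounds the trace of the Fisher information. The simplest example, with $B_i=\sigma e_ie_i^\top$, is
\begin{equation}\label{e:phi4}
p(x)\propto\exp\Bigl(x^\top Ax-\frac{\sigma^2}{2}\sum_{i=1}^dx_i^4\Bigr).
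\end{equation}

Our lower bound holds already for this example. It assumes the randomized gap exponential time hypothesis (Gap-ETH), recalled in Section~\ref{s:lower}. Call a nondecreasing function $\sigma(d)$ \emph{regular} if $\sigma(d)^2$ is rational and computable in time $\poly(d)$, and if $\sigma(d)\le d$ and $\sigma(d+1)\le2\sigma(d)$ for large $d$.

\begin{thm}\label{t:lower}
Assume Gap-ETH. There is $\alpha>0$ such that the following holds for every regular $\sigma=\sigma(d)$ with $\sigma/\log d\to\infty$. No randomized algorithm with expected runtime $2^{\alpha\sigma}\poly(d)$ samples the sign vector of $x\sim\eqref{e:phi4}$ to within total variation distance $1/4$ for all symmetric integer matrices $A$ with $\|A\|\le4\sigma^2+13d$.
\end{thm}

The quartic term in \eqref{e:phi4} varies by order $\sigma^2$ over the sphere, so rejection from the Bingham distribution only guarantees runtime $2^{O(\sigma^2)}$. Most of our work goes into showing that the lower bound gives the true order.

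\begin{thm}\label{t:upper}
Given oracles for $\Phi$, $\nabla\Phi$, and the roots of a univariate polynomial, Algorithm~\ref{a:main} returns an exact sample from \eqref{e:p} in expected time $2^{O(\sigma)}\poly(d,m)$, uniformly in $A$.
\end{thm}

Thus polynomial-time sampling extends to $\sigma=O(\log d)$ and, under Gap-ETH, no further. When $\Phi$ is accessed only through its oracles, Theorem~\ref{t:upper} is optimal unconditionally: $2^{\Omega(\sigma)}$ queries are needed (Proposition~\ref{p:query}).

\subsection{Related work}

We begin with the Bingham distribution itself, and then turn to the sources of our techniques.

Power \cite{Pow26} showed that the rejection sampler of Kent, Ganeiber, and Mardia \cite{KGM18} accepts with probability $\Omega(d^{-1/2})$ for every $A$. This removes the dependence on the spectral range in \cite{GLLR21}. With one more rejection step it samples \eqref{e:p} in time $2^{O(\sigma^2)}\poly(d,m)$, the best earlier bound in terms of $\sigma$ that we know.

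Koehler, Lee, and Risteski \cite{KLR22} handle a negative semidefinite perturbation of an Ising model by a variationally chosen tilt followed by rejection, at a cost exponential in the trace of the perturbation. We also use variationally chosen tilts. Their argument relies on a covariance bound valid for all tilts, which fails in our setting. We enforce such a bound through a penalty, and we need a mixture of many proposals. Jain, Koehler, and Risteski \cite{JKR19} give subexponential algorithms and Gap-ETH lower bounds for additive approximation of the free energy of discrete mean-field models. Our rounding step adapts the needle decomposition of Eldan, Koehler, and Zeitouni \cite{EKZ22}, which is based on stochastic localization \cite{Eld13}.

For systems of quadratic equations, Barvinok \cite{Bar93} decides feasibility in polynomial time when the number of equations is fixed. The matrix $\sum_rB_r^2$ appears in a sufficient condition for solvability due to Barvinok and Rudelson \cite{BR22}. A square root in the exponent appears in the algorithm of Barak, Kothari, and Steurer \cite{BKS17} for finding a nearly rank-1 matrix in a subspace. These works do not treat sampling.

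Our reduction uses the classical approximation of an Ising spin by a double well. Encodings of graph problems by quartic forms go back to Motzkin and Straus \cite{MS65}, and a quadratic loss like ours arises in \cite{ABDFS09}.

\subsection{Application to rank-1 matrix inference}

Let $x$ be uniform on $\Sph$, and suppose that we observe $Y_{ij}=x_ix_j+\mathcal N(0,\gamma_{ij}^2)$ independently for $i\le j$. A missing entry has $\gamma_{ij}=\infty$. The posterior is
\begin{equation}\label{e:post}
p(x\mid Y)\propto\exp\Bigl(x^\top Ax-\frac12\sum_{i,j=1}^dW_{ij}x_i^2x_j^2\Bigr),
\end{equation}
where $W_{ii}=\gamma_{ii}^{-2}$, $W_{ij}=W_{ji}=\gamma_{ij}^{-2}/2$ for $i<j$, and $A_{ij}=W_{ij}Y_{ij}$. Adding a constant to all entries of $W$ in \eqref{e:post}, with $A$ fixed, does not change the distribution. Theorem~\ref{t:upper} extends to all variance profiles at a small cost.

\begin{cor}\label{c:profile}
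Suppose that, for some $w\in\R$ and $\sigma\ge1$, every row of $W-w\mathbf 1\mathbf 1^\top$ has Euclidean norm at most $\sigma^2$. Then \eqref{e:post} can be sampled exactly in expected time $2^{O(\sigma\sqrt{\log d})}\poly(d)$.
\end{cor}

Constant signal-to-noise ratio corresponds to variances of order $1/d$. In this regime the corollary gives runtime $2^{O(d^{3/4}\sqrt{\log d})}$ for every $Y$ and every pattern of missing entries. If only the diagonal departs from isotropy, we can say more.

\begin{cor}\label{c:wigner}
Fix rational $\lambda,\theta>0$. Let $\gamma_{ij}^2=1/(\lambda d)$ for $i<j$ and $\gamma_{ii}^2=\theta/(\lambda d)$. Under Gap-ETH, the time needed to sample the posterior for worst-case $Y$ is
\begin{enumerate}
\item polynomial if $\theta=2$;
\item $2^{\Theta(\sqrt d)}$ if $\theta<2$, even under the promise $\|Y\|=O(1)$;
\item at least $2^{\Omega(d^{1/4})}$ and at most $2^{O(\sqrt{d\log d})}$ if $\theta>2$.
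\end{enumerate}
\end{cor}

The first case is the model of \cite{GLLR21} after symmetrization. The second includes $\theta=1$, where the entries on and above the diagonal have identically distributed noise. These lower bounds concern arbitrary data, as does the guarantee of \cite{GLLR21}. They do not apply to data drawn from the model, a setting studied for example in \cite{MW23,DK25}.

\section{Lower bound based on maximum cut}\label{s:lower}

Gap-ETH \cite{Din16,MR17} states that, for some $\delta>0$, no randomized algorithm with runtime $O(2^{\delta n})$ distinguishes satisfiable 3-CNF formulas with $n$ variables and $O(n)$ clauses from those in which every assignment violates a $\delta$ fraction of the clauses. The linear-size reductions of \cite{PY91,AK00} give the following standard consequence.

\begin{fact}\label{f:cut}
Under Gap-ETH there are $\Delta,\varepsilon,\alpha_0>0$ with the following property. No randomized algorithm with runtime $O(2^{\alpha_0n})$ finds, with probability $2/3$, a cut within $\varepsilon n$ edges of the maximum in every $n$-vertex graph of maximum degree at most $\Delta$.
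\end{fact}

Fix such a graph, with adjacency matrix $J$, so that $\|J\|\le\Delta$. The reduction has two steps:
\begin{enumerate}
\item In dimension $n$, a quartic term with $\sigma$ a large multiple of $n$ makes the coordinates behave like Ising spins at low temperature.
\item In dimension $d$, the quadratic term can keep half of the squared norm on $n$ coordinates.
\end{enumerate}

\paragraph{Decoding a cut} The first step is the following lemma.

\begin{lem}\label{l:decode}
There is an integer $\beta\ge\max\{3,\Delta\}$, depending only on $\Delta$ and $\varepsilon$, such that the following holds. Let $4\beta n\le\sigma\le8\beta n$ and $\frac12\le\rho^2\le1$. Let $y$ have density proportional to $\exp(-\beta n\,y^\top Jy-\frac{\sigma^2}2\sum_iy_i^4)$ on the sphere of radius $\rho$ in $\R^n$. Then with probability at least $1-e^{-n}$, the cut $\sign(y)$ is within $\varepsilon n$ edges of the maximum.
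\end{lem}

\begin{proof}
Put $v=\sqrt n\,y/\rho$. Since $\|v\|^2=n$, the density of $v$ is proportional to $e^{f(v)}$, where
\[
f(v)=-\beta\rho^2\,v^\top Jv-L\sum_i(v_i^2-1)^2,\qquad L=\frac{\sigma^2\rho^4}{2n^2}\in[2\beta^2,32\beta^2].
\]
For $s=\sign(v)$ we have $\sum_i(v_i^2-1)^2\ge\|v-s\|^2$ and
\begin{equation}\label{e:lip}
|v^\top Jv-s^\top Js|=|(v-s)^\top J(v+s)|\le2\Delta\sqrt n\,\|v-s\|.
\end{equation}
Maximizing over the value of $\|v-s\|$ gives $f(v)\le-\beta\rho^2s^\top Js+\Delta^2n/2$.

Now let $s_*\in\{\pm1\}^n$ be a maximum cut. Let $P$ be the radial projection of the box $s_*+[-1/\beta,1/\beta]^n$ onto the sphere of radius $\sqrt n$. The box lies in the ball of radius $2\sqrt n$, whose volume is at most $10^n$, so $P$ has normalized measure at least $(5\beta)^{-n}$. On $P$ we have $|v_i-s_{*,i}|\le3/\beta$ and $|v_i^2-1|\le9/\beta$. By \eqref{e:lip},
\[
f(v)\ge-\beta\rho^2s_*^\top Js_*-(6\Delta+2592)n\qquad(v\in P).
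\]
The size of the cut $s$ is a constant minus $s^\top Js/4$. If it falls short of the maximum by more than $\varepsilon n$, then $s^\top Js\ge s_*^\top Js_*+4\varepsilon n$. This event therefore has probability at most
\[
\exp\bigl(n\,[-2\beta\varepsilon+\Delta^2/2+6\Delta+2592+\log(5\beta)]\bigr),
\]
which is at most $e^{-n}$ for large $\beta$.
\end{proof}

\paragraph{Embedding in dimension $d$} We use the standard volume bound: the points of $\Sph$ within distance $t$ of a given point of $\Sph$ have normalized measure at least $(1+2/t)^{-d}$.

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Let $n$ be large, and take the least $d$ with $\sigma=\sigma(d)\ge4\beta n$. Regularity gives $\sigma\le8\beta n$ and $d>n$. Also $\log d=o(\sigma)=o(n)$. Write $x=(y,z)\in\R^n\times\R^{d-n}$ and set
\[
A=\diag(-\beta nJ,\,-\kappa I_{d-n}),\qquad\kappa=\lceil4\sigma^2+12d\rceil .
\]
Since $\|\beta nJ\|\le\sigma^2/4$, the norm condition holds, and the terms of the exponent other than $-\kappa\|z\|^2$ vary by at most $\sigma^2$ over the sphere. Within distance $1/2$ of $e_1$ we have $\|z\|^2\le1/4$. Comparison with this cap gives
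\[
\Pr\bigl(\|z\|^2>\tfrac12\bigr)\le5^de^{\sigma^2-\kappa/4}\le e^{-d}.
\]
Conditionally on any $z$ with $\|z\|^2\le\frac12$, the vector $y$ has the law in Lemma~\ref{l:decode} with $\rho^2=1-\|z\|^2$.

Suppose a sampler as in the theorem exists, and stop it at 100 times the bound on its expected runtime. Its first $n$ signs give a cut within $\varepsilon n$ of the maximum with probability at least $0.74-o(1)$. The total time is $2^{8\alpha\beta n+o(n)}$, which contradicts Fact~\ref{f:cut} if $\alpha<\alpha_0/(8\beta)$.
\end{proof}

\paragraph{The opposite sign} A positive quartic term can simulate a negative one on a subspace, with a further quadratic loss.

\begin{prop}\label{p:plus}
Assume Gap-ETH. There is $\alpha>0$ such that, for every regular $\sigma$ with $\sqrt\sigma/\log d\to\infty$, no randomized algorithm with expected runtime $2^{\alpha\sqrt\sigma}\poly(d)$ samples the density proportional to $\exp(x^\top Ax+\frac{\sigma^2}2\sum_ix_i^4)$ to within total variation distance $1/4$. Here $A$ is rational with $\|A\|\le\poly(d)$, and the algorithm need only output the signs of at most $d$ given integer linear forms in $x$.
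\end{prop}

\begin{proof}
By \cite{ABI86} we can construct $M\in\{\pm1\}^{N\times n}$, with $2\le N\le8n^2$, such that a uniformly random row has 4-wise independent unbiased entries. Take the least $d$ for which $\tilde\sigma:=\sigma(d)\sqrt{2/N}\ge4\beta n$. Then $\tilde\sigma\le8\beta n$, $d\ge\sigma\ge N$, $\sqrt\sigma\le4\sqrt\beta\,n$, and $\log d=o(n)$.

Let $U\in\R^{d\times n}$ be $M/\sqrt N$ padded with zero rows. By 4-wise independence, $U^\top U=I_n$ and
\[
\frac{\sigma^2}2\sum_{i=1}^d(Uy)_i^4=\frac{3\sigma^2}{2N}\|y\|^4-\frac{\tilde\sigma^2}2\sum_{j=1}^ny_j^4 .
\]
Set $A=-\beta nUJU^\top-d^7(I-UU^\top)$, and write $x=Uy+z$ with $U^\top z=0$. Comparison with a cap of radius $\sigma^{-2}/2$, as above, gives
\[
\Pr(\|z\|>\sigma^{-2})\le(5\sigma^2)^d\exp\bigl(\sigma^2-\tfrac34d^7\sigma^{-4}\bigr)=o(1).
\]
The function $\sum_ix_i^4$ is 4-Lipschitz on the unit ball. So when $\|z\|\le\sigma^{-2}$, replacing $x$ by $Uy$ changes the quartic term by at most 2. The conditional density of $y$ is then at most $e^4$ times the density in Lemma~\ref{l:decode} with parameter $\tilde\sigma$. Hence $\sign(U^\top x)$ is within $\varepsilon n$ of the maximum cut with probability $1-o(1)$, and we conclude as before.
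\end{proof}

\section{Algorithm based on Gaussian envelopes}\label{s:alg}

The sampler of Theorem~\ref{t:upper} is Algorithm~\ref{a:main}. It builds a mixture of Gaussians deterministically and then uses the mixture for rejection sampling.

\begin{algorithm}[ht]
\caption{Sampling from a perturbed Bingham distribution}\label{a:main}
\begin{algorithmic}[1]
\Require $A,B_1,\dots,B_m,\Phi,\sigma$ as in \eqref{e:p} and \eqref{e:sigma}
\Ensure A sample $x\sim p$
\State Start a list $\mathcal C$ with the center $c=0$, of cost $0$;
\For{each $c\in\mathcal C$, including those appended below}
\State Compute the matrix $\Lambda_c$ and the unnormalized Gaussian density $q_c$ of Lemma~\ref{l:envelope};
\State Let $v_1,\dots,v_d$ be orthonormal eigenvectors of $\Lambda_c$, by nonincreasing eigenvalue;
\For{each $n\in\mathbb Z^d$ with $1\le\|n\|^2\le\sigma-\operatorname{cost}(c)$ and $n_i=0$ for all $i>\|n\|^2$}
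\State Let $c'=c+\sigma^{-1/2}\sum_in_iv_i$, of cost $\operatorname{cost}(c)+\|n\|^2$; append $c'$ to $\mathcal C$ if $\|c'\|\le2$;
\EndFor
\EndFor
\State Set $q=\sum_{c\in\mathcal C}q_c$ and $\eta=1/(d+16\sigma^2)$;
\Repeat
\State Draw $z\in\R^d$ with density proportional to $q$, and set $x=z/\|z\|$;
\State If $1-\eta\le\|z\|\le1$, accept with probability $e^{F(x)-16\sigma-1}/q(z)$; otherwise reject;
\Until{a sample is accepted;}
\State \Return $x$;
\end{algorithmic}
\end{algorithm}

As in \cite{GLLR21}, we count operations on real numbers and do not track roundoff. We allow elementary functions and uniform and Gaussian random variables. The root oracle is used to diagonalize symmetric matrices and to solve \eqref{e:secular}. We have not optimized constants.

The analysis has three steps:
\begin{enumerate}
\item A Gaussian with $\E\|z\|^2=1$ and covariance $\Sigma$ gives a variational lower bound on $\log Z$, with a loss of $4\sigma^2\|\Sigma\|+2$.
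\item By duality, for each center $c$ there is a Gaussian that dominates $p$ up to a factor of order $\exp((x-c)^\top\Lambda_c(x-c))$, where $\Tr\Lambda_c\le4\sigma^2$.
\item Although $\Lambda_c$ changes with $c$, there are $2^{O(\sigma)}$ centers such that, at every $x$, one of these factors is $e^{O(\sigma)}$.
\end{enumerate}

By moving the linear part of $\Phi$ into $A$, we may assume $\nabla\Phi(0)=0$. Write $Q[X]=(\ip{B_r,X})_{r=1}^m$, where $\ip{B,X}=\Tr(BX)$. Cauchy--Schwarz and \eqref{e:sigma} give $\sum_r(v^\top B_rv')^2\le\sigma^2\|v\|^2\|v'\|^2$ for all $v,v'$. Hence, for unit vectors $x,x'$,
\begin{equation}\label{e:Q}
\|Q(x)\|\le\sigma,\qquad\|Q(x)-Q(x')\|\le2\sigma\|x-x'\|.
\end{equation}
By convexity, $\|Q[X]\|\le\sigma$ whenever $X\succeq0$ and $\Tr X=1$.

\paragraph{Rounding a Gaussian to the sphere} We describe a Gaussian by its mean $a$ and its second moment $X$. Let
\[
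\mathcal G=\{(a,X):\ \Sigma:=X-aa^\top\succ0,\ \Tr X=1\},\qquad H(a,X)=\tfrac12\log\det(2\pi e\Sigma).
\]
The set $\mathcal G$ is convex and the entropy $H$ is concave on it, because $\Sigma$ is a Schur complement in $\left(\begin{smallmatrix}1&a^\top\\a&X\end{smallmatrix}\right)$.

Normalizing a Gaussian vector changes its second moment, which is costly when $A$ is large. We use instead a rounding that preserves the first two moments exactly.

\begin{lem}\label{l:var}
For every $(a,X)\in\mathcal G$,
\[
\log Z\ge\ip{A,X}+\Phi(Q[X])+H(a,X)-4\sigma^2\|\Sigma\|-2 .
\]
\end{lem}

\begin{proof}
By Lemma~\ref{l:needle}, we can write $z\sim\mathcal N(a,\Sigma)$ as $z=b+gw$. Here $g\sim\mathcal N(0,1)$ is independent of the random vectors $b,w$, which satisfy $\|b\|^2+\|w\|^2=1$ and $0<\|w\|^2\le\|\Sigma\|$.

The point $b+tw$ lies on the sphere exactly when $\|w\|^2t^2+2\ip{b,w}t-\|w\|^2=0$. This equation has roots $t_-<0<t_+$ with $t_-t_+=-1$. Put $x_\pm=b+t_\pm w$. Given $(b,w)$, let $t$ be the mean-zero random variable with values in $\{t_-,t_+\}$. Its variance is $-t_-t_+=1$. So $x=b+tw$ lies on $\Sph$, and given $(b,w)$ it has the same first and second moments as $z$.

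Let $\psi$ and $\phi$ be the densities of $z$ and $g$, and let $f=e^F/\psi$, a positive continuous function on $\R^d$. Then
\[
Z=\lim_{\epsilon\downarrow0}\frac1\epsilon\,\E\bigl[f(z)\mathbf 1\{1\le\|z\|\le1+\epsilon\}\bigr]
\ge\E\sum_\pm\frac{f(x_\pm)\phi(t_\pm)}{|\ip{x_\pm,w}|}
\ge\E[f(x)\phi(t)].
\]
The first inequality follows by conditioning on $(b,w)$ and applying Fatou's lemma, since the derivative of $\|b+tw\|$ at the simple root $t_\pm$ is $\ip{x_\pm,w}\ne0$. The second uses $|\ip{x_\pm,w}|\le1$. As $\log\psi$ is a quadratic polynomial, $-\E\log\psi(x)=-\E\log\psi(z)=H(a,X)$. Jensen's inequality now gives
\begin{equation}\label{e:jensen}
\log Z\ge\ip{A,X}+\E\,\Phi(Q(x))+H(a,X)-\tfrac12\log(2\pi e).
\end{equation}

Since $\E Q(x)=Q[X]$ and $\nabla\Phi$ is 1-Lipschitz, we have
\[
\E\,\Phi(Q(x))\ge\Phi(Q[X])-\tfrac12\E\|Q(x)-Q[X]\|^2.
\]
We split this variance by conditioning on $(b,w)$. The conditional mean of $Q(x)$ equals that of $Q(z)$. By the Gaussian Poincar\'e inequality, its variance is at most
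\[
\E\|Q(z)-Q[X]\|^2\le\|\Sigma\|\sum_r\E\|2B_rz\|^2\le4\sigma^2\|\Sigma\|.
\]
If $x'$ is a conditionally independent copy of $x$, then by \eqref{e:Q} the conditional variance is
\[
\tfrac12\E\bigl[\|Q(x)-Q(x')\|^2\mid b,w\bigr]\le2\sigma^2\,\E\bigl[\|x-x'\|^2\mid b,w\bigr]=4\sigma^2\|w\|^2\le4\sigma^2\|\Sigma\|.
\]
Substituting in \eqref{e:jensen} and using $\frac12\log(2\pi e)<2$ completes the proof.
\end{proof}

\paragraph{An envelope for one center} The loss in Lemma~\ref{l:var} is an operator norm, so the corresponding dual variable is bounded in trace.

\begin{lem}\label{l:envelope}
Given $c\in\R^d$ with $\|c\|\le2$, we can compute deterministically, in time $\poly(d,m,\sigma)$, a matrix $\Lambda_c\succeq0$ with $\Tr\Lambda_c\le4\sigma^2$ and a function $q_c(z)=\exp(\mathrm{const}+2\ip{\Lambda_cc,z}-z^\top Kz)$ with $K\succ0$, such that
\[
e^{F(x)}\le q_c(x)\,e^{(x-c)^\top\Lambda_c(x-c)}\quad\text{for all }x\in\Sph,\qquad\int_{\R^d}q_c\le e^4Z .
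\]
\end{lem}

\begin{proof}
Let $\mathcal D=\{(u,\Lambda):u\in\R^m,\ \|u\|\le\sigma,\ \Lambda\succeq0,\ \Tr\Lambda\le4\sigma^2\}$. For $(u,\Lambda)\in\mathcal D$ define
\[
\Psi(u)=\max_{\|y\|\le\sigma}\bigl(\Phi(y)-\ip{u,y}\bigr),\qquad
h(z)=z^\top Az+\ip{u,Q(z)}-(z-c)^\top\Lambda(z-c).
\]
By \eqref{e:Q},
\begin{equation}\label{e:dom}
F(x)\le\Psi(u)+h(x)+(x-c)^\top\Lambda(x-c)\qquad(x\in\Sph).
\end{equation}
For $(a,X)\in\mathcal G$, take expectations under the corresponding Gaussian, and put $X_c=\E(z-c)(z-c)^\top$. Then $X_c\succeq\Sigma$ and $\Tr X_c\le9$. We will approximately minimize over $\mathcal D$ the convex function
\[
G(u,\Lambda)=\sup_{(a,X)\in\mathcal G}\bigl[\Psi(u)+\ip{A,X}+\ip{u,Q[X]}-\ip{\Lambda,X_c}+H(a,X)\bigr].
\]

First we bound the minimum. The bracket is continuous, convex in $(u,\Lambda)$, and concave in $(a,X)$. Both domains are convex and $\mathcal D$ is compact, so Sion's minimax theorem \cite{Sio58} lets us exchange the minimum and the supremum. Given $(a,X)$, choose $u=\nabla\Phi(Q[X])$. It has norm at most $\sigma$, and concavity gives $\Psi(u)+\ip{u,Q[X]}=\Phi(Q[X])$. Choose $\Lambda$ with $\ip{\Lambda,X_c}=4\sigma^2\|X_c\|\ge4\sigma^2\|\Sigma\|$. Lemma~\ref{l:var} then shows
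\begin{equation}\label{e:minG}
\min_{\mathcal D}G\le\log Z+2 .
\end{equation}

Next we identify the supremum. Put $K=\mu I-A-\sum_ru_rB_r+\Lambda$. If $K\succ0$, the density proportional to $\exp(h(z)-\mu\|z\|^2)$ is Gaussian with mean $K^{-1}\Lambda c$ and covariance $K^{-1}/2$. It belongs to $\mathcal G$ when
\begin{equation}\label{e:secular}
\tfrac12\Tr K^{-1}+\|K^{-1}\Lambda c\|^2=1 .
\end{equation}
The left side is a rational function of $\mu$ that decreases from $\infty$ to $0$ on the interval where $K\succ0$, so there is a unique solution there. The bracket defining $G$ equals $\Psi(u)+\E[h(z)-\mu(\|z\|^2-1)]+H$. By the Gibbs variational principle, this Gaussian attains the supremum, and
\begin{equation}\label{e:G}
G(u,\Lambda)=\Psi(u)+\log\int_{\R^d}e^{h(z)-\mu(\|z\|^2-1)}\,dz .
\end{equation}

Finally we minimize. Given $u$, projected gradient ascent finds in $O(\sigma^2)$ steps a point $y$ with $\|y\|\le\sigma$ and $\Phi(y)-\ip{u,y}\ge\Psi(u)-\frac12$. With the maximizing $(a,X)$, the pair $(Q[X]-y,-X_c)$ is a subgradient of $G$ up to additive error $\frac12$, and it has Euclidean norm $O(\sigma)$. The diameter of $\mathcal D$ is $O(\sigma^2)$. Hence, after $O(\sigma^6)$ steps of projected subgradient descent, the average iterate $(u,\Lambda_c)$ satisfies $G\le\min G+1$. At this point compute $\widehat\Psi\in[\Psi(u),\Psi(u)+\frac12]$ in the same way, and set
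\[
q_c(z)=\exp\bigl(\widehat\Psi+h(z)-\mu(\|z\|^2-1)\bigr).
\]
The pointwise bound follows from \eqref{e:dom}. The bound on the integral follows from \eqref{e:minG} and \eqref{e:G}.
\end{proof}

\paragraph{Choosing the centers} If the envelope at $c$ is poor at $x$, then $x-c$ has a large component along the top eigenvectors of $\Lambda_c$. We can therefore move toward $x$ by a step with a short description. Each $O(1)$ bits of description reduce the squared distance by $1/\sigma$, which is why the exponent is $\sigma$.

\begin{lem}\label{l:cover}
The list $\mathcal C$ in Algorithm~\ref{a:main} has at most $2\cdot16^\sigma$ entries. For every $x\in\Sph$, some $c\in\mathcal C$ satisfies $(x-c)^\top\Lambda_c(x-c)\le16\sigma$.
\end{lem}

\begin{proof}
A step of cost $j$ is an integer vector supported on the first $j$ coordinates, with $\ell_1$ norm at most $j$. There are at most $2^j\binom{2j}j\le8^j$ such vectors. An integer $k\ge1$ has $2^{k-1}$ compositions, so at most $16^k$ entries have cost $k$. Summing over $0\le k\le\sigma$ gives the first claim.

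Fix $x\in\Sph$. Among the entries satisfying
\begin{equation}\label{e:inv}
\sigma\|x-c\|^2+\operatorname{cost}(c)\le\sigma ,
\end{equation}
which include the initial entry, take one of largest cost. Suppose $(x-c)^\top\Lambda_c(x-c)>16\sigma$. Let $\lambda_1\ge\dots\ge\lambda_d\ge0$ be the eigenvalues of $\Lambda_c$, and put $\lambda_{d+1}=0$ and $\xi_i=\sqrt\sigma\ip{v_i,x-c}$. Then
\[
\sum_{k=1}^d(\lambda_k-\lambda_{k+1})\sum_{i\le k}(\xi_i^2-4)=\sum_{i=1}^d\lambda_i(\xi_i^2-4)>16\sigma^2-4\Tr\Lambda_c\ge0 .
\]
So $\sum_{i\le k}\xi_i^2>4k$ for some $k$.

Let $n_i$ be $\xi_i$ rounded toward zero for $i\le k$, and let $n_i=0$ for $i>k$. For $i\le k$ we have $\xi_i^2\le(|n_i|+1)^2\le3n_i^2+1$. Hence $\|n\|^2>k$, so $n$ satisfies the support condition in the algorithm. Also $(\xi_i-n_i)^2\le\xi_i^2-n_i^2$ for every $i$, so $c'=c+\sigma^{-1/2}\sum_in_iv_i$ satisfies \eqref{e:inv}. In particular, its cost is at most $\sigma$ and $\|c'\|\le\|x\|+\|x-c'\|\le2$. Thus $c'\in\mathcal C$, contradicting the choice of $c$.
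\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
By Lemmas~\ref{l:envelope} and~\ref{l:cover}, the mixture $q$ is built in time $2^{O(\sigma)}\poly(d,m)$ and satisfies
\begin{equation}\label{e:mix}
e^{F(x)}\le e^{16\sigma}q(x)\quad(x\in\Sph),\qquad\int_{\R^d}q\le2e^4\,16^\sigma Z .
\end{equation}
Its weights are explicit Gaussian integrals, so we can sample from it and evaluate it within the same time bound.

Let $x\in\Sph$ and $\rho\in[1-\eta,1]$. Since $K\succ0$ and $\|\Lambda_cc\|\le8\sigma^2$, we have $q_c(\rho x)\ge e^{-16\sigma^2\eta}q_c(x)\ge e^{-1}q_c(x)$. So the acceptance probability in the algorithm is at most 1. An accepted $z$ has density proportional to $e^{F(z/\|z\|)}$ on the shell $1-\eta\le\|z\|\le1$, and its direction has law exactly $p$. Each round succeeds with probability
\[
\frac{e^{-16\sigma-1}Z\int_{1-\eta}^1\rho^{d-1}\,d\rho}{\int q}\ge\frac{\eta\,e^{-16\sigma-6}}{2\cdot16^\sigma},
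\]
where we used $(1-\eta)^{d-1}\ge e^{-1}$. The expected number of rounds is therefore $2^{O(\sigma)}d$.
\end{proof}

\paragraph{Posterior sampling} For a general variance profile, the quartic term also has a convex part. We linearize that part using Maurey's sampling argument \cite{Pis81}.

\begin{proof}[Proof of Corollary~\ref{c:profile}]
Split $E=W-w\mathbf 1\mathbf 1^\top$ into its positive and negative parts, $E=V_+^\top V_+-V_-^\top V_-$. The $i$th column of $V_\pm$ has squared norm at most $((E^2)^{1/2})_{ii}\le((E^2)_{ii})^{1/2}\le\sigma^2$. In terms of the probability vector $s=(x_i^2)_{i=1}^d$, the posterior is $e^F/Z$, where
\[
F(x)=x^\top Ax-\tfrac12\|V_+s\|^2+\tfrac12\|V_-s\|^2 .
\]

Let $k=\lceil\sigma/\sqrt{\log d}\,\rceil$. For each of the $d^k$ tuples of $k$ indices, with empirical distribution $\hat s$, put
\[
F_{\hat s}(x)=F(x)-\tfrac12\|V_-(s-\hat s)\|^2\le F(x).
\]
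This is a constant plus a quadratic form in $x$, minus $\frac12\|V_+s\|^2$. It has the form \eqref{e:p}, with $B_r$ the diagonal matrix holding row $r$ of $V_+$, and \eqref{e:sigma} holds.

If the indices are drawn independently from $s$, then $\E\|V_-(s-\hat s)\|^2\le\sigma^2/k$. So for every $x$, some tuple has $F(x)\le F_{\hat s}(x)+\sigma^2/(2k)$. Let $q$ be the sum of the mixtures built for all the $F_{\hat s}$. By \eqref{e:mix}, we have $e^F\le e^{16\sigma+\sigma^2/(2k)}q$ on the sphere and $\int q\le2e^416^\sigma d^kZ$. Run the same rejection step with $16\sigma+\sigma^2/(2k)$ in place of $16\sigma$. The runtime bound follows from $\sigma^2/k\le\sigma\sqrt{\log d}$ and $d^k\le d\,e^{\sigma\sqrt{\log d}}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:wigner}]
Here $W=\frac{\lambda d}2\mathbf 1\mathbf 1^\top+\tau I$ with $\tau=\lambda d(\frac1\theta-\frac12)$. The posterior is proportional to $\exp(x^\top Ax-\frac\tau2\sum_ix_i^4)$, and every symmetric $A$ arises from some $Y$ with $\|Y\|=O(\|A\|/d)$. If $\theta=2$, this is a Bingham distribution. Otherwise $\sigma=\sqrt{|\tau|}=\Theta(\sqrt d)$ is regular. For $\theta<2$ apply Theorems~\ref{t:lower} and~\ref{t:upper}. For $\theta>2$ apply Proposition~\ref{p:plus} and Corollary~\ref{c:profile}.
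\end{proof}

\section{Conclusion}

Under Gap-ETH, multiplying a Bingham density by a smooth log-concave function of quadratic forms raises the worst-case cost of sampling by a factor of $2^{\Theta(\sigma)}$. The upper bound holds because, up to a factor of $2^{O(\sigma)}$, every such density lies below an explicit mixture of $2^{O(\sigma)}$ Gaussians.

Our bounds for rank-1 inference leave two gaps. What is the correct exponent in Corollary~\ref{c:wigner} when $\theta>2$? Can an arbitrary pattern of missing entries be handled in time $2^{d^{1/2+o(1)}}$ at constant signal-to-noise ratio? We also do not know whether Theorem~\ref{t:upper} holds without concavity of $\Phi$.

\appendix

\section{Needle decomposition}

We prove the decomposition used in Lemma~\ref{l:var}. The idea of running stochastic localization in all directions but one, so as to conserve an expectation, is from \cite{EKZ22}.

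\begin{lem}\label{l:needle}
Let $\Sigma\succ0$ and $\|a\|^2+\Tr\Sigma=1$. There are random vectors $b,w$, with $\|b\|^2+\|w\|^2=1$ and $0<\|w\|^2\le\|\Sigma\|$ almost surely, such that $b+gw\sim\mathcal N(a,\Sigma)$ for an independent $g\sim\mathcal N(0,1)$.
\end{lem}

\begin{proof}
Fix $T>0$ and let $C(v)=\bigl(I-vv^\top/(\|v\|^2+T^{-2})\bigr)^{1/2}$, which is smooth in $v$. With a standard Brownian motion $\mathsf B_t$ in $\R^d$, solve
\[
da_t=\Sigma_tC_t\,d\mathsf B_t,\qquad d\Sigma_t=-\Sigma_tC_t^2\Sigma_t\,dt,\qquad C_t=C(\Sigma_ta_t),\qquad(a_0,\Sigma_0)=(a,\Sigma).
\]
The coefficients are locally Lipschitz. We have $\Sigma_t^{-1}=\Sigma^{-1}+\int_0^tC_s^2\,ds$, so $0\prec\Sigma_t\preceq\Sigma$. The coefficients thus stay bounded, and the solution exists on $[0,T]$. It has three properties.
\begin{enumerate}
\item By It\^o's formula, $\exp(i\ip{\xi,a_t}-\frac12\xi^\top\Sigma_t\xi)$ is a bounded martingale for each $\xi\in\R^d$. Hence $\mathcal N(a,\Sigma)$ is the average of the random measure $\mathcal N(a_T,\Sigma_T)$.
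\item With $v_t=\Sigma_ta_t$, we have $d(\|a_t\|^2+\Tr\Sigma_t)=2v_t^\top C_t\,d\mathsf B_t$ and $v_t^\top C_t^2v_t\le T^{-2}$. Hence $\E\|a_T\|^2\le1$ and $\E(\|a_T\|^2+\Tr\Sigma_T-1)^2\le4/T$.
\item The matrix $\int_0^T(I-C_t^2)\,dt$ is positive semidefinite with trace at most $T$, so it has at most one eigenvalue above $T/2$. Hence the second largest eigenvalue of $\Sigma_T$ is at most $2/T$.
\end{enumerate}
The laws of $(a_T,\Sigma_T)$ are tight. Let $(b,S)$ be a subsequential limit in distribution as $T\to\infty$. By the last two properties, $S=ww^\top\preceq\Sigma$ for some $w$, and $\|b\|^2+\|w\|^2=1$. The identity of characteristic functions in the first property passes to the limit, so $b+gw\sim\mathcal N(a,\Sigma)$. Finally, $w=0$ would put $b+gw$ on the sphere, an event of probability zero.
\end{proof}

\section{Query lower bound}

The following bound needs no complexity assumption. Its proof is the usual hidden-bump argument, arranged so that $\Phi$ remains concave.

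\begin{prop}\label{p:query}
Let $\sigma\ge64$, $d=m=\lfloor\sigma/32\rfloor$, and $A=0$. There are fixed $B_1,\dots,B_m$ satisfying \eqref{e:sigma} with the following property. Any algorithm that samples \eqref{e:p} to within total variation distance $1/4$, for every concave $\Phi$ with 1-Lipschitz gradient, needs at least $\frac12e^{3d/8}-1$ queries to $(\Phi,\nabla\Phi)$ in the worst case.
\end{prop}

\begin{proof}
Put $R=\sigma/\sqrt d$ and $Q(x)=R(2x_1x-\|x\|^2e_1)$. Then $\sum_rB_r^2=R^2\diag(d,2,\dots,2)\preceq\sigma^2I$. The map $Q$ is $4R$-Lipschitz on $\Sph$ and sends it onto the sphere of radius $R$. For uniformly random $\omega\in\Sph$, let
\[
\Phi_\omega(y)=-\frac{\|y\|^2}4+\frac{R^2}{64}\Bigl(1-\frac{4\|y-R\omega\|^2}{R^2}\Bigr)_+^2 .
\]
This function is continuously differentiable, and almost everywhere its Hessian has eigenvalues in $[-\frac34,0]$. So it is concave with 1-Lipschitz gradient.

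Call $y$ a \emph{hit} if $\|y-R\omega\|<R/2$. The first term of $\Phi_\omega(Q(x))$ is constant on $\Sph$. The second vanishes unless $Q(x)$ is a hit, and it is at least $R^2/128\ge8d$ within distance $1/16$ of a preimage of $R\omega$. So under $p$, the point $Q(x)$ is a hit with probability at least $1-33^de^{-8d}\ge3/4$. For the output of the algorithm, this probability is at least $1/2$.

Suppose the algorithm makes at most $T$ queries, and count $Q$ of its output as one more. Until the first hit, its queries are those it would make for $\Phi(y)=-\|y\|^2/4$, which do not depend on $\omega$. A fixed $y$ can be a hit only if its angle with $\omega$ is below $\pi/6$, which has probability at most $e^{-3d/8}$. Hence $(T+1)e^{-3d/8}\ge1/2$.
\end{proof}

\end{document}
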